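# About the exact boundary of replica symmetry in dense Hebbian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine where the replica-symmetric theory of Hebbian networks with $P$-node interactions is exact. We treat every $P\ge3$, with Rademacher patterns, no self-interactions and a number of patterns proportional to $N^{P-1}$. Albanese, Alessandrelli, Annibale and Barra derived a de Almeida–Thouless (AT) condition for these networks by expanding the free energy with one step of replica symmetry breaking. We prove that this condition is necessary and sufficient for an equilibrium retrieval solution to be exact. For general solutions with positive magnetization it is not sufficient, and we find the true boundary. This is the boundary of the Ising $P$-spin model in a field $h>0$, for which we prove that there is one critical coupling at each $h$ and a single tricritical field $h_*$. For $h\ge h_*$ the transition is continuous and lies on the AT line. For $h<h_*$ it is discontinuous, precedes the AT line, and leads to a Parisi measure with exactly two atoms just beyond the transition.

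## 1 Introduction

Phase diagrams of associative neural networks are usually computed under the replica-symmetric (RS) assumption, so one needs to know where this assumption is correct. Albanese, Alessandrelli, Annibale and Barra [1] approached the question by expanding the free energy with one step of replica symmetry breaking (1RSB) in the weight $\theta$ of one of its two overlaps. For networks with $P$-node interactions they obtained in this way an analogue of the line of de Almeida and Thouless (AT) [2]. Their criterion detects an instability, but it does not show that the RS theory is correct on the other side. Their identification of the transition with the AT line also rests on a numerical observation, namely that the two overlaps coincide at $\theta=1$.

More is known for spin glasses. In the Sherrington–Kirkpatrick model the AT condition is necessary by Toninelli [3] and sufficient by Lopatto [4]. In mixed $p$-spin models it is necessary [5], but not always sufficient [6]. For the pure Ising $P$-spin model with $P\ge3$, Zhou [7] determined the phases at zero field, Pei [8] studied the model with a ferromagnetic bias near its triple point, and the high-temperature regime in a field was treated in [9]. Replica computations [10, 11] predict that the transition is discontinuous in weak fields and continuous in strong ones. To our knowledge this picture had not been proved for any $P\ge3$.

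In this work we prove it for every $P\ge3$ (Theorem 1). We then decide, for every RS solution of the dense network with positive magnetization, whether it is exact (Theorem 2). For equilibrium retrieval solutions, the AT line of [1] turns out to be the exact boundary. In weak fields, on the other hand, the two overlaps remain distinct at the transition.

Our starting point is the optimality criterion of Jagannath and Tobasco [5]. From [4] we take the reweighted heat kernel, and the idea of treating separately the cases where the mean of the local field is above or below its variance. Log-concavity and total positivity have been applied to the Parisi equation before, for instance in [12]. The main new ingredient is Proposition 4, which bounds the number of roots of the 1RSB equation at $\theta=1$ in a field.

Section 2 presents the model and the results. Section 3 treats the spin glass and Section 4 the retrieval phase. Appendix A reduces the network to the spin glass by standard methods.

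## 2 Hebbian networks with $P$-node interactions

Fix an integer $P\ge3$. We consider $N$ neurons $\sigma_i=\pm1$ and $K$ patterns $\xi^\mu$ with independent Rademacher entries. The Hamiltonian [13] and the load are

$$
H_N(\sigma|\xi)=-\frac1{2N^{P-1}}\sum_{\mu=1}^K\ \sum_{i_1,\dots,i_P\ \mathrm{distinct}}\xi^\mu_{i_1}\cdots\xi^\mu_{i_P}\,\sigma_{i_1}\cdots\sigma_{i_P},
\qquad \alpha=\lim_{N\to\infty}\frac{P!\,K}{2N^{P-1}}\in(0,\infty).
$$

With distinct indices and this normalization, the RS formula below is that of [1], whose $\beta'$ is our $\beta$.

Let $Z_N=\sum_\sigma e^{-\beta H_N}$ with $\beta>0$. We work with the pressure $A=\lim N^{-1}\mathbb E\ln Z_N$, which is $-\beta$ times the free energy.

To describe a single retrieval state, let $m_\mu=N^{-1}\sum_i\xi_i^\mu\sigma_i$. Let $Z_N(m,\varepsilon)$ be the part of $Z_N$ where $|m_1-m|\le\varepsilon$ and $|m_\mu|\le\varepsilon$ for all $\mu\ge2$. For $m\in[0,1)$, let $A(m)$ be the limit in probability of $N^{-1}\ln Z_N(m,\varepsilon)$ as $N\to\infty$ and then $\varepsilon\to0$. Both limits exist by Appendix A.

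Throughout, $z,z_1,z_2$ are independent standard Gaussians, and

$$
n=P-1,\qquad a=1-\frac1n\in\Big[\frac12,1\Big),\qquad J=\frac{\beta P}2,\qquad c=\frac{\alpha\beta^2P}2 .
$$

Given $m,q\in[0,1]$, put $h=Jm^n$ and $s=cq^n$. The RS pressure is

$$
A_{RS}(m,q)=R(h,q)-\frac nPJm^P,\qquad
R(h,q)=\ln2+\mathbb E\ln\cosh(h+\sqrt s\,z)+\frac c{2P}\big(1-Pq^n+nq^P\big).
$$

A *solution* is a pair $(m,q)$ such that

$$
m=M(s,h):=\mathbb E\tanh(h+\sqrt s\,z),\qquad q=Q(s,h):=\mathbb E\tanh^2(h+\sqrt s\,z).
$$

It is *exact* if $A(m)=A_{RS}(m,q)$. It is an *equilibrium solution* if $q$ minimizes $A_{RS}(m,\cdot)$ and $A_{RS}(m,q)$ equals

$$
A^*_{RS}:=\max_{m'\in[0,1]}\ \min_{q'\in[0,1]}A_{RS}(m',q').
$$

For $s,h>0$, the equation for $q$ says that $c=C(s,h):=s/Q(s,h)^n$. The AT condition is

$$
\Lambda(s,h):=\frac{ns}{Q(s,h)}\,\mathbb E\operatorname{sech}^4(h+\sqrt s\,z)\le1. \tag{AT}
$$

At a solution the prefactor is $\frac12\alpha\beta^2P(P-1)q^{P-2}$.

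Consider now the 1RSB pressure with overlaps $q\le x$ of weights $\theta$ and $1-\theta$. As in [1], its derivative at $\theta=1$ is

$$
\mathcal K(x)=\mathbb E_1\frac{\mathbb E_2\cosh g\,\ln\cosh g}{\mathbb E_2\cosh g}-\mathbb E\ln\cosh(h+\sqrt s\,z)-\frac c2(x^n-q^n)-\frac{nc}{2P}(x^P-q^P),
$$

where $g=h+\sqrt s\,z_1+\sqrt{cx^n-s}\,z_2$ and $\mathbb E_j$ averages over $z_j$. The equation $\mathcal K'(x)=0$ is the self-consistency equation for the overlap called $\tilde q_1$ in [1].

The associated Ising $P$-spin model has Boltzmann exponent $\mathcal H(\sigma)+h\sum_i\sigma_i$, where $\mathcal H$ is centered Gaussian with covariance $\frac{cN}P(\sigma\cdot\sigma'/N)^P$. Let $\mathcal P(h)$ be its limiting pressure. In Appendix A we show that

$$
A(m)=\frac JPm^P+\inf_{h'}\big[\mathcal P(h')-h'm\big],\qquad
A=\max_{m\in[0,1]}\Big[\mathcal P(Jm^n)-\frac nPJm^P\Big]. \tag{1}
$$

**Theorem 1.** *Let $P\ge3$. There are a number $h_*\in(0,4\ln(P-1))$ and functions $0<s_c(h)\le s_{AT}(h)<\infty$, depending only on $P$, such that the following holds for the Ising $P$-spin model at every $h>0$.*

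1. *Condition (AT) holds if and only if $s\le s_{AT}(h)$, and $C(\cdot,h)$ is strictly increasing on $(0,s_{AT}(h)]$. The Parisi measure is a Dirac mass if and only if $c\le c_*(h):=C(s_c(h),h)$.*
2. *If $h\ge h_*$, then $s_c(h)=s_{AT}(h)$. As $c\downarrow c_*(h)$, the support of the Parisi measure shrinks to the point $q_c=Q(s_c(h),h)$.*
3. *If $h<h_*$, then $s_c(h)<s_{AT}(h)$. It is the only $s<s_{AT}(h)$ for which, with $q=Q(s,h)$ and $c=C(s,h)$, the equations $\mathcal K(q_1)=\mathcal K'(q_1)=0$ have a root $q_1>q$. This root is unique. For $c$ slightly larger than $c_*(h)$, the Parisi measure has exactly two atoms, which tend to $q_c$ and $q_1$ as $c\downarrow c_*(h)$.*

For the network we also need the zero-field threshold (see [7]),

$$
c_0=\inf_{r>0}\Big(\frac{n\,r^{P/n}}{P\int_0^rQ(u,u)\,du}\Big)^n .
$$

**Theorem 2.** *Let $P\ge3$ and $\alpha,\beta>0$.*

1. *A solution with $m>0$ is exact if and only if $s\le s_c(h)$.*
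2. *Suppose that a solution with $m>0$ has at least one of these properties: (a) $h\ge h_*$; (b) $q\ge m$; (c) $A_{RS}(m,q)\ge A_{RS}(0,0)$; (d) it is an equilibrium solution. Then it is exact if and only if (AT) holds.*
3. *We have $A=A^*_{RS}$ if and only if there is an equilibrium solution that either has $m>0$ and satisfies (AT), or is $(0,0)$ with $c\le c_0$.*

Some assumption is needed in part 2. Indeed, every pair $s,h>0$ comes from a solution for suitable $\alpha,\beta$, including the pairs with $s_c(h)<s\le s_{AT}(h)$.

## 3 The Ising $P$-spin model

We first state the known facts that we use. Put $\rho(x)=cx^n$. For a probability measure $\zeta$ on $[0,1]$, let $\Phi=\Phi_\zeta$ and $Y$ solve

$$
\partial_x\Phi=-\tfrac12\rho'(x)\big(\Phi_{yy}+\zeta([0,x])\Phi_y^2\big),\qquad\Phi(1,y)=\ln\cosh y,
$$

$$
dY_x=\rho'(x)\zeta([0,x])\Phi_y(x,Y_x)\,dx+\sqrt{\rho'(x)}\,dW_x,\qquad Y_0=h .
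$$

Set $\gamma_\zeta(x)=\mathbb E\,\Phi_y(x,Y_x)^2$ and $G_\zeta(x)=\frac12\int_x^1\rho'(u)(\gamma_\zeta(u)-u)\,du$.

- **(F1)** $\mathcal P(h)$ is the minimum over $\zeta$ of $\ln2+\Phi_\zeta(0,h)-\frac12\int_0^1x\rho'(x)\zeta([0,x])\,dx$ [14, 15]. The minimizer, called the Parisi measure, is unique [16]. The value at $\delta_q$ is $R(h,q)$.
- **(F2)** A measure $\zeta$ is the minimizer if and only if every point of its support minimizes $G_\zeta$ [5].
- **(F3)** We have $|\Phi_y|<1$ and $0<\Phi_{yy}\le1$. The function $\Phi_\zeta$ and its $y$-derivatives depend continuously on $\zeta$, from the weak topology to uniform convergence [17, 18].

The continuity in (F3) extends to $c$, which can be absorbed in a change of the variable $x$. Since $\gamma_\zeta'=\rho'\,\mathbb E\,\Phi_{yy}^2$ by Itô's formula, $\gamma_\zeta$ and $\gamma'_\zeta$ are also continuous in $(c,\zeta)$, in the uniform norm.

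The even convex function $\mathcal P$ is a minimum of functions with second derivative at most one. It is therefore $C^1$. Since $\mathcal P(h)\ge h$, its derivative maps $[0,\infty)$ onto $[0,1)$.

### 3.1 Expanding around $\theta=1$

We now regard $s,h>0$ as free parameters. Write

$$
T=\tanh,\quad S=\operatorname{sech}^2,\quad X=h+\sqrt s\,z,\quad\lambda=h/s,\quad B=\mathbb E[TS(X)]>0,\quad D=\mathbb E[T^2S(X)]>0 .
$$

Gaussian differentiation gives

$$
M_h=1-Q,\qquad M_s=-B,\qquad Q_h=2B,\qquad Q_s=\mathbb ES^2(X)-2D. \tag{2}
$$

For odd $f$ we have $\mathbb Ef(X)=\mathbb E[f(X)\tanh(\lambda X)]$. Hence $M-Q$ has the sign of $h-s$, and

$$
B\ge D,\qquad \mathbb E[TS^2(X)]\ge\mathbb E[T^2S^2(X)]\qquad\text{if }h\ge s. \tag{3}
$$

Let $dX_t=T(X_t)\,dt+dW_t$ with $X_0=X$. By Girsanov's theorem its transition density is

$$
e^{-t/2}\,\frac{\cosh y}{\cosh x}\,p_t(y-x), \tag{4}
$$

where $p_t$ is the centered Gaussian density of variance $t$. With primes denoting $t$-derivatives, define

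$$
\Gamma(t)=\mathbb ET^2(X_t),\qquad \kappa(t)=-\Gamma''(t)/\Gamma'(t),\qquad r=s+t .
$$

The generator sends $S^j$ to $2j(j-1)S^j-j(2j-1)S^{j+1}$. Let $\nu$ be the law of $|X_t|$ reweighted by $S^2$, and put $w_j=\int T^{2j}d\nu$. For any initial law we obtain

$$
\Gamma'=\mathbb ES^2(X_t),\qquad\kappa=2-6w_1,\qquad(\ln\Gamma')''=10-84w_1+90w_2-(2-6w_1)^2. \tag{5}
$$

Define

$$
k(t)=\int_0^t\big[\Gamma(u)-Q\,(1+u/s)^{1/n}\big]\,du ,
$$

and call $(s,h)$ *admissible* if $k(t)\le0$ for all $t\ge0$. We have $k(0)=k'(0)=0$ and

$$
k''(t)=r^{-a}\Big[r^a\Gamma'(t)-\frac{Q\,s^{-1/n}}n\Big],\qquad k''(0)=\frac Q{ns}(\Lambda-1). \tag{6}
$$

In particular, admissible pairs satisfy (AT). We will also use the implication

$$
nr\,\Gamma'(t)\le\Gamma(t)\ \text{ for all }t\ge0\quad\Longrightarrow\quad(s,h)\text{ is admissible}, \tag{7}
$$

which holds because its hypothesis makes $r^{-1/n}\Gamma$ nonincreasing.

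**Lemma 3.** *Let $q=Q(s,h)$ and $c=C(s,h)$. Then $\mathcal P(h)=R(h,q)$ if and only if $(s,h)$ is admissible. In that case the minimizers of $G_{\delta_q}$ are $q$ and the zeros of $\mathcal K$ in $(q,1]$.*

*Proof.* We specialize (F2) to $\zeta=\delta_q$, as in [4, 5]. For $x\ge q$ we have $\gamma(x)=\Gamma(cx^n-s)$. By (4) and the identity $\frac d{dt}\mathbb E\ln\cosh X_t=\frac12(1+\Gamma)$,

$$
G(q)-G(x)=\tfrac12k(cx^n-s)=\mathcal K(x).
$$

Values $x>1$ impose no further condition, since $k'<0$ there.

For $x\le q$, the Hermite expansion gives

$$
\gamma(x)=\sum_{j\ge0}\frac{(\mathbb ET^{(j)}(X))^2}{j!}\,(cx^n)^j .
$$

This function is strictly convex, with $\gamma(q)=q$ and $\gamma'(q)=\Lambda$. If $\Lambda\le1$, then $\gamma(x)>x$ on $[0,q)$, and so $G(x)>G(q)$ there. The claim follows from (F2). ∎

### 3.2 The shape of the expansion

For $\lambda'>\lambda\ge0$, the ratio $\cosh(\lambda'y)/\cosh(\lambda y)$ increases on $y\ge0$. The heat kernel folded onto $[0,\infty)$ is therefore totally positive of order two. For even functions viewed on $[0,\infty)$, this has two standard consequences [19].

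- **(TP1)** If $f_2>0$ and $f_1/f_2$ is monotone, then $(p_t*f_1)/(p_t*f_2)$ is monotone in the same direction.
- **(TP2)** If $f$ is first nonnegative and then nonpositive, so is $p_t*f$. Either phase may be absent.

By (4) and (TP1), the law of $|X_t|$ increases with $h\ge0$ in likelihood ratio order. Thus, at fixed $s$ and $t$,

$$
\Gamma\text{ increases with }h,\qquad\Gamma',\ \ \kappa,\ \ \Gamma'/(1-\Gamma)\text{ decrease with }h. \tag{8}
$$

Write $\Gamma_b(r)$ and $\kappa_b(r)$ for the same functions when the diffusion starts at a point $b\ge0$ and runs for a time $r$. The same argument gives $\kappa_b\le\kappa_0$. On the diagonal $h=s$, formula (4) gives $\Gamma(t)=\Gamma_0(s+t)$. In particular $Q(s,s)=\Gamma_0(s)$.

Let $F_t(x)=\mathbb E[T^2(X_t)\mid X_0=x]$. The two functions

$$
1-F_t=e^{-t/2}\operatorname{sech}\cdot\,(p_t*\operatorname{sech}),\qquad F_t-T^2=\int_0^te^{-u/2}\operatorname{sech}\cdot\,(p_u*\operatorname{sech}^3)\,du
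$$

are even and nonincreasing on $[0,\infty)$. Together with the backward equation for $F_t$, this gives

$$
0\le\partial_xF_t\le2TS\ \text{ on }[0,\infty),\qquad\Gamma'-\partial_s\Gamma=\mathbb E[T\,\partial_xF_t(X)]\le2D. \tag{9}
$$

**Proposition 4.** *For every $b\ge0$, the function $\sqrt r\,\Gamma_b'(r)$ is log-concave. If $h\ge s>0$, then $\sqrt{s+t}\,\Gamma'(t)$ is log-concave in $t\ge0$.*

*Proof.* By (4), the function $\sqrt r\,e^{r/2}\Gamma_b'(r)$ is a constant multiple of

$$
\int\operatorname{sech}^3y\;e^{-(y-b)^2/2r}\,dy .
$$

The integrand is jointly log-concave in $(y,r)$. Marginals of log-concave functions are log-concave by Prékopa's theorem [20], which proves the first claim.

For the second claim, fix $t$. We compare with a diffusion started at a suitable point. Put $\omega_0=\lambda-1\ge0$ and

$$
u(x)=\frac{\cosh\lambda x}{\cosh x}=\cosh\omega_0x+T(x)\sinh\omega_0x,\qquad U=p_{st/r}*u .
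$$

By (4), the density of $\nu$ is proportional to $\operatorname{sech}^3y\,e^{-y^2/2r}U(sy/r)$. Let $\nu^\omega$ be the probability measure obtained on replacing $U(x)$ by $\cosh\omega x$. It is the measure that enters (5) for $\Gamma_{\omega s}(r)$.

The ratio $u(x)/\cosh\omega_0x=1+T(x)\tanh\omega_0x$ is nondecreasing on $[0,\infty)$. Hence $w_1(\nu)\ge w_1(\nu^{\omega_0})$ by (TP1). Also $w_1(\nu^\omega)\to1$ as $\omega\to\infty$. We can therefore choose $\omega\ge\omega_0$ with $w_1(\nu^\omega)=w_1(\nu)$.

Direct differentiation gives

$$
\frac{u''(x)}{u(x)}-\omega_0^2=2S(x)\Big[\frac\lambda{1+T(x)\tanh\omega_0x}-1\Big].
$$

On $[0,\infty)$ the right side decreases while it is positive, and stays nonpositive afterwards. So $u''-\omega^2u$ is first nonnegative and then nonpositive. By (TP2), the same is true of $U''-\omega^2U$.

The Wronskian $U'\cosh\omega x-\omega U\sinh\omega x$ vanishes at zero and has derivative $(U''-\omega^2U)\cosh\omega x$. It follows that $U(x)/\cosh\omega x$ is first nondecreasing and then nonincreasing. Thus $\nu-\nu^\omega$ is nonnegative on some interval $[y_1,y_2]\subset[0,\infty]$ and nonpositive outside it. Consequently

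$$
\int\big(T^2-T^2(y_1)\big)\big(T^2-T^2(y_2)\big)\,d(\nu-\nu^\omega)\le0 .
$$

The two measures have the same mass and the same $w_1$, so $w_2(\nu)\le w_2(\nu^\omega)$. By (5) and the first claim,

$$
(\ln\Gamma')''(t)\le(\ln\Gamma_{\omega s}')''(r)\le\frac1{2r^2}.\qquad∎
$$

Since $a\ge\frac12$, the function $r^a\Gamma'$ is also log-concave when $h\ge s$. It is analytic for $t>0$, and it tends to zero because $\Gamma'\le e^{-t/2}$. Therefore

$$
\text{for }h\ge s,\quad \frac ar-\kappa(t)\ \text{ is nonincreasing, vanishes at most once and is eventually negative.} \tag{10}
$$

By (6), $k''$ then has at most two zeros.

The same reasoning applies to $r^a\Gamma_0'(r)$, which vanishes at $r=0$. So there is $r_a>0$ such that $r\kappa_0(r)-a$ has the sign of $r-r_a$. The function

$$
\chi(r)=nr\,\Gamma_0'(r)-\Gamma_0(r)
$$

satisfies $\chi(0)=0$, $\chi(\infty)=-1$ and $\chi'=n\Gamma_0'\,(a-r\kappa_0)$. Hence there is $s_d>r_a$ such that $\chi>0$ on $(0,s_d)$ and $\chi<0$ on $(s_d,\infty)$; compare [7, 8]. Note that $\Lambda(s,s)-1$ has the sign of $\chi(s)$.

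Finally, $e^{r/2}\Gamma_0'(r)=\mathbb E\operatorname{sech}^3(\sqrt r\,z)$ decreases. Thus $\Gamma_0\ge2(e^{r/2}-1)\Gamma_0'\ge re^{r/4}\Gamma_0'$, which gives $s_d\le4\ln n$.

**Lemma 5.** *(a) If $h\le s$ and (AT) holds, then $r\kappa(t)>a$ for $t\ge0$ and $k(t)<0$ for $t>0$. (b) If $h\ge s\ge s_d$, then $(s,h)$ is admissible.*

*Proof.* (a) By (8), $\Lambda(s,s)\le\Lambda(s,h)\le1$, so $s\ge s_d>r_a$. By (8) again, $r\kappa(t)\ge r\kappa_0(r)>a$. Hence $r^a\Gamma'$ strictly decreases, and (6) gives $k''(t)<0$ for $t>0$.

(b) By (8), $nr\Gamma'-\Gamma\le\chi(r)\le0$, and (7) applies. ∎

### 3.3 The critical line

**Lemma 6.** *Fix $h>0$. The set of $s$ satisfying (AT) is an interval $(0,s_{AT}(h)]$, on which $\Lambda_s>0$ and $C_s>0$. The function $s_{AT}$ is smooth. The admissible $s$ form an interval $(0,s_c(h)]$ with $s_c(h)>0$. If $s<s_c(h)$, then $k(t)<0$ for all $t>0$.*

*Proof.* We have $\Lambda\to0$ as $s\to0$ and $\Lambda\to\infty$ as $s\to\infty$. The function

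$$
\sqrt s\,\mathbb ES^2(X)=\frac1{\sqrt{2\pi}}\int S^2(x)\,e^{-(x-h)^2/2s}\,dx \tag{11}
$$

increases with $s$, and $Q_s<\mathbb ES^2(X)$ by (2). Thus $s\,\partial_s\ln\Lambda>\frac12-\Lambda/n\ge0$ wherever $\Lambda\le1$. This defines $s_{AT}$, which is smooth by the implicit function theorem.

For $s\le s_{AT}$, formula (2) gives

$$
\delta:=\frac1n\,\partial_s\ln C=\frac1{ns}-\frac{Q_s}Q\ge\frac{2D}Q>0 .
$$

Now keep $r$ fixed, and view $k(r-s)$ as a function of $s$:

$$
\tilde k(s,r)=\int_s^r\big[\Gamma(u-s)-(u/C)^{1/n}\big]\,du .
$$

The integrand vanishes at $u=s$. For $u>s$, (9) shows that the total $s$-derivative of its first term is

$$
\partial_s\Gamma-\Gamma'\ge-2D\ge-\delta Q>-\delta\,\Gamma .
$$

The $s$-derivative of $(u/C)^{1/n}$ is $-\delta\,(u/C)^{1/n}$. Hence $\partial_s\tilde k>-\delta\tilde k$ for $s<r$. This means that $C^{1/n}\tilde k(s,r)$ strictly increases on $0<s\le\min(r,s_{AT})$.

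Suppose that $\tilde k(s_1,r)\ge0$ for some $s_1<\min(r,s_{AT})$. Since $\tilde k(r,r)=0$, we must have $r>s_{AT}$, and then no $s\in(s_1,s_{AT}]$ is admissible. Therefore, below any admissible value of $s$, we have $k<0$ on $(0,\infty)$.

Admissibility is a closed condition, so it remains to verify it for small $s$. We have $\Gamma(t)\le\min(Q+t,1)$. For small $s$, the increasing concave function $Q(1+t/s)^{1/n}$ exceeds $Q+1$ at $t=1$. It then dominates $\min(Q+t,1)$ for all $t\ge0$. ∎

### 3.4 The tricritical point

On the AT line put $\Theta(h)=s\kappa(0)-a$, where $s=s_{AT}(h)$. There $k''(0)=0$, and $k'''(0)$ has the sign of $-\Theta$. If $\Theta<0$, the point is not admissible. If $\Theta\ge0$, then $k<0$ on $(0,\infty)$, by Lemma 5(a) when $h\le s$ and by (6) and (10) when $h>s$. Therefore

$$
s_c(h)=s_{AT}(h)\iff\Theta(h)\ge0. \tag{12}
$$

**Proposition 7.** *There is $h_*\in(0,s_d)$ such that $\Theta(h)$ has the sign of $h-h_*$.*

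*Proof.* If $h\ge s_d$, then $\Lambda(h,h)\le1$. So $s_{AT}(h)\ge h$, and $\Theta(h)>0$ by Lemma 5(a). If $h<s_d$, then $s_{AT}(h)<h$. Since $\kappa\le2$, this gives $\Theta<0$ for small $h$. It suffices to prove that $\Theta'>0$ at every zero. At a zero we have

$$
h>s,\qquad\Lambda=1,\qquad s\kappa=a,
$$

where $\kappa$, and $w_1$ below, are evaluated at $t=0$.

Put $\ell(s,h)=\ln\mathbb ES^2(X)$ and $v=-\ell_h$. Since $(S^2)'=-4TS^2$ and $(S^2)''=(20T^2-4)S^2$, formulas (3) and (5) give

$$
v\ge4w_1,\qquad\ell_s=10w_1-2,\qquad5\kappa=4-3\ell_s .
$$

By (2) and (3), $Q_s+Q_h\ge\mathbb ES^2(X)$. Hence

$$
(\partial_s+\partial_h)\ln\Lambda=\frac1s+\ell_s-v-\frac{Q_s+Q_h}Q\le\frac1s-\kappa-\frac1{ns}=0 .
$$

As $\Lambda_s>0$, we get $s_{AT}'(h)\ge1$. Also $\partial_h(s\kappa)\le0$ by (8). It is therefore enough to prove $(\partial_s+\partial_h)(s\kappa)>0$. Indeed, this gives $\partial_s(s\kappa)>0$, and then $\Theta'\ge(\partial_s+\partial_h)(s\kappa)>0$.

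By (11) and Prékopa's theorem, $L=\ell+\frac12\ln s$ is jointly concave in $(s,h)$. At the zero,

$$
5(\partial_s+\partial_h)(s\kappa)=\frac{5a-3/2}s-3s\,(L_{ss}+L_{sh}). \tag{13}
$$

*The case $s\le2a$.* Differentiating (11) shows that $L_{hh}+1/s$ is a variance, hence nonnegative. Concavity in the direction $(1,\frac12)$ gives

$$
L_{ss}+L_{sh}\le-\frac{L_{hh}}4\le\frac1{4s}\le\frac a{2s^2}.
$$

So (13) is at least $(7a-3)/(2s)$, which is positive.

*The case $s>2a$.* Now $w_1=(2-a/s)/6>\frac14$, so $v>1$. The function $\ell$ solves $\ell_s=\frac12(\ell_{hh}+\ell_h^2)$. Therefore $\psi=\ell_{hhh}$ solves

$$
\psi_s=\tfrac12\psi_{hh}+\ell_h\psi_h+3\ell_{hh}\psi,\qquad\psi(s,0)=0,\qquad\psi(0,h)=8TS(h).
$$

The coefficients and $\psi$ are bounded, since each derivative of $S^2$ is bounded by a multiple of $S^2$. The maximum principle gives $\psi\ge0$ for $h\ge0$. Hence

$$
L_{sh}=\tfrac12\psi-vL_{hh}\ge-L_{hh}.
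$$

Concavity in the direction $(1,1)$ now gives $L_{ss}+L_{sh}\le-(L_{sh}+L_{hh})\le0$. So (13) is again positive. ∎

*Proof of Theorem 1.* We have

$$
\partial_qR(h,q)=\tfrac12\,cn\,q^{n-1}\big(q-Q(cq^n,h)\big). \tag{14}
$$

For $h>0$, every minimizer of $R(h,\cdot)$ thus lies in $(0,1)$ and satisfies $c=C(cq^n,h)$. Since $C(s,h)\to0$ as $s\to0$, part 1 follows from Lemmas 3 and 6. The comparison of $s_c$ with $s_{AT}$ follows from (12) and Proposition 7.

As $c\downarrow c_*(h)$, uniqueness and continuity imply that the Parisi measure $\zeta_c$ tends to $\delta_{q_c}$. By (F2) and (F3), its support approaches the set of minimizers of $G_{\delta_{q_c}}$. For $h\ge h_*$ we saw that $k<0$ on $(0,\infty)$, so this set is $\{q_c\}$. This proves part 2.

Let $h<h_*$. For $s$ slightly above $s_c$, the function $k$ has a positive maximum. The maximum point stays away from zero, because $k''(0)<0$ at $s_c$. It stays bounded, because $\Gamma\le1$. Letting $s\downarrow s_c$, we obtain $t_1>0$ with $k(t_1)=k'(t_1)=0$.

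Conversely, suppose that such a $t_1$ exists at some $s<s_{AT}$. Then $h>s$ by Lemma 5(a). Rolle's theorem gives two zeros of $k''$ in $(0,t_1)$, so by (10) the signs of $k''$ are $-,+,-$. It follows that $k''(t_1)<0$ and that $k<0$ on $(0,\infty)\setminus\{t_1\}$. Thus $s$ is admissible, and Lemma 6 forces $s=s_c$. The root $q_1$, defined by $cq_1^n=s+t_1$, is unique and equals $\Gamma(t_1)<1$.

At $c=c_*(h)$, the minimizers of $G$ are therefore $q_c$ and $q_1$, and $\gamma'<1$ at both. For nearby $c$, the function $\gamma_{\zeta_c}(x)-x$ strictly decreases in fixed neighborhoods of these two points. Each neighborhood thus contains at most one minimizer of $G_{\zeta_c}$. For $c>c_*(h)$ the measure is not a Dirac mass, so it has exactly one atom in each. ∎

## 4 The retrieval phase

We now show that the discontinuous transition does not affect equilibrium retrieval solutions. At a solution, the difference $A_{RS}(m,q)-A_{RS}(0,0)$ equals

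$$
\Delta(s,h)=\mathbb E\ln\cosh X-\frac s2-\frac nP\Big(hM-\frac{sQ}2\Big).
$$

By (2),

$$
P\,\Delta_h=M-n\big(h(1-Q)-sB\big),\qquad2P\,\Delta_s=n(hQ_h+sQ_s)-Q. \tag{15}
$$

On the diagonal $M=Q$ and $B=D$, so $\frac d{dr}\Delta(r,r)=-\chi(r)/(2P)$. As $\Delta(0,0)=0$,

$$
\Delta(r,r)<0\qquad\text{for }0<r\le s_d. \tag{16}
$$

**Proposition 8.** *If $h\ge s>0$ and $(s,h)$ is not admissible, then $s<s_d$ and $\Delta(s,h)<0$.*

*Proof.* The first claim is Lemma 5(b). For the second, we move to the diagonal along a path on which $\Delta$ does not decrease.

*The case $s\le r_a$.* We first show that $Q<a$. Since $\operatorname{sech}$ has a positive Fourier transform, $1-\Gamma_0(r)=e^{-r/2}\,\mathbb E\operatorname{sech}(\sqrt r\,z)$ is a mixture of exponentials, and so it is log-convex. Thus $\Gamma_0'/(1-\Gamma_0)$ is nonincreasing. Taking its logarithmic derivative shows that it is at most $\kappa_0$. By (8),

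$$
\frac{\Gamma'(t)}{1-\Gamma(t)}\le\kappa_0(s)\le\frac as .
$$

Integrating, and using $e^{-au}\le(1+u)^{-a}$, we find

$$
\Gamma(t)-Q\le(1-Q)\big(1-e^{-at/s}\big)\le an(1-Q)\big[(1+t/s)^{1/n}-1\big].
$$

If $Q\ge a$, then $an(1-Q)\le a\le Q$. This would give $k'\le0$, contrary to the assumption. Hence $Q<a$, and by (8) we have $n(1-Q)>1$ at every point $(s,h')$ with $s\le h'\le h$.

Fix such a point and put $b=h'-s$. By (2) and a Gaussian shift,

$$
\varphi(u):=\frac d{du}M(u,b+u)=e^{-b-u/2}(p_u*\operatorname{sech}^3)(b)=e^{-b}\cosh b\;\Gamma_b'(u).
$$

For $u\le s$ we have $u\kappa_b(u)\le u\kappa_0(u)\le a$, so $u^a\varphi(u)$ is nondecreasing. At the point $(s,h')$, where $\varphi(s)=1-Q-B$, this yields

$$
M=\tanh b+\int_0^s\varphi\le b+ns\,\varphi(s)\le nb(1-Q)+ns(1-Q-B).
$$

By (15), $\Delta_h\le0$ at this point. Hence $\Delta(s,h)\le\Delta(s,s)<0$.

*The case $s>r_a$.* By Lemma 6, no point $(s',h)$ with $s\le s'\le h$ is admissible. In particular $h<s_d$ by Lemma 5(b). By (16), it suffices to show that $\Delta_s>0$ at all these points. Fix one of them and call it $(s,h)$ again. Put $\mathcal D=s\partial_s+h\partial_h+t\partial_t$.

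By (4),

$$
\Gamma'=e^{-t/2}\,\mathbb E[\operatorname{sech}x\operatorname{sech}^3y],\qquad x=h+\sqrt s\,z_1,\quad y=x+\sqrt t\,z_2 .
$$

Let $\langle\cdot\rangle$ be the average reweighted by $\operatorname{sech}x\operatorname{sech}^3y$. Since $\mathcal Dx=(x+h)/2$ and $\mathcal Dy=(y+h)/2$,

$$
\eta:=-\mathcal D\ln\Gamma'=\tfrac12\big[t-h\,\partial_h\ln\Gamma'+\langle xT(x)\rangle+3\langle yT(y)\rangle\big].
$$

At fixed $s$ and $t$, each term is nondecreasing in $h\ge0$. For the second term, this holds because $\Gamma'$ is even in $h$ and log-concave by Prékopa's theorem. For the last two, it holds because the reweighted laws of $|x|$ and $|y|$ increase in likelihood ratio order.

On the diagonal $\Gamma'=\Gamma_0'(r)$, so $\eta=r\kappa_0(r)>a$ there. Thus $\eta>a$ at our point for all $t$, and

$$
\partial_t\big(\mathcal D\Gamma-\Gamma/n\big)=(a-\eta)\,\Gamma'<0 .
$$

Moreover, by (9) and $\lambda\ge1$,

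$$
\mathcal D\Gamma-r\Gamma'=\mathbb E\big[\big(h\tanh(\lambda X)-sT(X)\big)\,\partial_xF_t(X)\big]\ge0 .
$$

If $\Delta_s\le0$, then $n\mathcal D\Gamma\le\Gamma$ at $t=0$ by (15). The last two displays then give $nr\Gamma'\le\Gamma$ for all $t$. By (7) the point would be admissible, a contradiction. ∎

*Proof of Theorem 2.* **Part 1.** By (1) and (F1),

$$
A(m)\le\frac JPm^P+\mathcal P(h)-hm\le A_{RS}(m,q).
$$

By Lemma 3, the second inequality is an equality exactly when $(s,h)$ is admissible. In that case $R(\cdot,q)$ touches $\mathcal P$ from above at $h$, so $\mathcal P'(h)=M=m$. By convexity, the first inequality is then an equality too. Lemma 6 concludes the proof.

**Part 2.** Admissibility implies (AT). The converse follows from Theorem 1 in case (a). It follows from Lemma 5(a) whenever $h\le s$, which is case (b). So suppose that $h>s$ and that $(s,h)$ is not admissible. Proposition 8 gives $s<s_d$ and $\Delta<0$, which excludes (c).

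Suppose that (d) holds, and let $q_0$ minimize $R(0,\cdot)$. By (2), the difference

$$
R(h,q')-R(0,q')=\int_0^hM(cq'^{\,n},h')\,dh'
$$

strictly decreases in $q'$. Since $q$ minimizes $R(h,\cdot)$, we get $q_0\le q$.

If $q_0>0$, put $s_0=cq_0^n\le s$. Then $q_0=Q(s_0,0)$ by (14). The function $\Gamma_0(r)^n/r$ increases on $(0,s_d)$, because its derivative has the sign of $\chi$. Since $Q$ strictly increases with $h$,

$$
\frac1c=\frac{Q(s_0,0)^n}{s_0}<\frac{\Gamma_0(s_0)^n}{s_0}\le\frac{\Gamma_0(s)^n}s\le\frac{Q(s,h)^n}s=\frac1c ,
$$

which is absurd. So $q_0=0$. Then (d) gives $A_{RS}(m,q)\ge A_{RS}(0,0)$, contradicting $\Delta<0$.

**Part 3.** By (1), $A\le A_{RS}^*$, with equality if some equilibrium solution has $\mathcal P(h)=R(h,q)$. For $m>0$, we have just shown that this identity is equivalent to (AT). For $(m,q)=(0,0)$, by (F2) it is equivalent to

$$
\int_0^r\Gamma_0(u)\,du\le\int_0^r(u/c)^{1/n}\,du\quad\text{for all }r>0,
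$$

that is, to $c\le c_0$.

Conversely, suppose that $A=A^*_{RS}$. Take a maximizer $m$ in (1) and a minimizer $q$ of $R(Jm^n,\cdot)$. Then $\mathcal P(h)=R(h,q)$ and $A_{RS}(m,q)=A^*_{RS}$. It remains to see that $(m,q)$ is a solution.

If $m>0$, then $q=Q$ by (14), and $\mathcal P'(h)=M$. The function maximized in (1) has derivative $nJm^{n-1}(M-m)$ at $m$. Since $M<1$, this excludes $m=1$ and forces $m=M$. If $m=0$, then $q=0$, because at zero field the support of the Parisi measure contains the origin [17, Theorem 1]. ∎

## 5 Discussion

The expansion of [1] becomes an exact test once the sign of $\mathcal K$ is examined on the whole interval $[q,1]$. Replica symmetry is broken precisely when $\mathcal K$ is positive somewhere, so that a 1RSB trial measure lowers the pressure. The AT condition only measures the curvature of $\mathcal K$ at $q$. Proposition 4 shows that, when it holds, at most one other maximum can compete with this one.

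That maximum causes the transition exactly when $0<h<h_*$. The coincidence of the two overlaps observed numerically in [1] therefore does not hold in general. The AT line obtained there is nevertheless the exact boundary for equilibrium retrieval solutions, by Proposition 8.

Some questions are not settled here. For solutions outside cases (a)–(d) of Theorem 2, our criterion is $s\le s_c(h)$, and we have not decided whether stability under iteration of the self-consistency equations reduces it to (AT). We describe the broken phase only near its boundary. Finally, the proofs use $a\ge\frac12$ and the Gaussian reduction below, both of which require $P\ge3$. They do not cover the Hopfield model, whose free energy was identified in [21].

## A Reduction to the spin glass

We prove (1). The argument combines a truncation of the overlaps, in the spirit of [22, 23], with Lindeberg's method [24]. The treatment of the ferromagnetic term is close to that of [25]. Constants denoted by $C_0$ may change from line to line.

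**Truncation.** Write $-\beta H_N=\sum_\mu V_\mu$ with $V_\mu=\frac JPN^{1-P}e_P(Nm_\mu)$. Here $e_j(u)$ is the sum of $\tau_{i_1}\cdots\tau_{i_j}$ over distinct indices, for signs $\tau_i$ with sum $u$. The recursion $e_{j+1}=ue_j-j(N-j+1)e_{j-1}$ gives

$$
\Big|V_\mu-\frac JPNm_\mu^P\Big|\le C_0\big(|m_\mu|+N^{-1/2}\big)^{P-2}.
$$

Put $d_N=N^{-1/2}\ln^2N$ and $\bar V_\mu=V_\mu\mathbf 1\{|m_\mu|\le d_N\}$. Then $|\bar V_\mu|\le b_N:=C_0N^{1-P/2}\ln^{2P}N$, and $b_N\to0$.

Let $j=\lceil N/\ln^3N\rceil$. Since $\mathbb Ee^{Nm_\mu^2/4}\le\sqrt2$, a union bound shows that, outside an event of probability at most $2^N(\sqrt2K)^je^{-N}$, we have $\sum_{\mu\in I}m_\mu^2\le4$ for all $\sigma$ and all sets $I$ with $|I|\le j$. This probability is exponentially small. As $jd_N^2>4$ for large $N$, outside this event we get

$$
\sum_{\mu:\,|m_\mu|>d_N}m_\mu^2\le4\qquad\text{for all }\sigma .
$$

For $\varepsilon\in(0,1)$, the set $I(\sigma)=\{\mu:|m_\mu|>\varepsilon\}$ thus has at most $4/\varepsilon^2$ elements. Since $P\ge3$, uniformly in $\sigma$,

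$$
\Big|-\beta H_N-\frac JPN\sum_{\mu\in I(\sigma)}m_\mu^P-\sum_\mu\bar V_\mu\Big|\le C_0\varepsilon N+o(N), \tag{17}
$$

with $C_0$ independent of $\varepsilon$.

**Gaussian replacement.** Fix a set $I$ of bounded size and bounded numbers $(h_\mu)_{\mu\in I}$. Define

$$
\mathcal F=\ln\sum_\sigma\exp\Big(N\sum_{\mu\in I}h_\mu m_\mu+\sum_{\mu\notin I}\bar V_\mu\Big).
$$

The process $V_\mu$ is centered, and uniformly in $\sigma,\sigma'$,

$$
\mathbb E\,V_\mu(\sigma)V_\mu(\sigma')=\frac{\beta^2P!}4N^{2-2P}e_P(\sigma\cdot\sigma')=\frac NK\Big[\frac cP\Big(\frac{\sigma\cdot\sigma'}N\Big)^P+o(1)\Big].
$$

By Hoeffding's inequality, truncation changes the mean and the covariance by less than any negative power of $N$.

Replace the $\bar V_\mu$, $\mu\notin I$, one at a time by independent copies of $K^{-1/2}\mathcal H$. Let $V$ be either the removed or the inserted process, and let $\langle\cdot\rangle$ be the Gibbs average without it. Expand $u\mapsto\ln\langle e^{uV}\rangle$ to second order. On $[0,1]$ its third derivative is bounded in modulus by $8\langle|V|^3e^{|V|}\rangle\langle e^{|V|}\rangle$. By Cauchy–Schwarz and independence, this bound has expectation $O(N^{3-3P/2})$. The total change in $\mathbb E\mathcal F$ is therefore $o(N)+O(N^{2-P/2})=o(N)$.

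So $\mathbb E\mathcal F/N$ is, up to $o(1)$, the pressure of the $P$-spin model in the i.i.d. fields $y_i=\sum_{\mu\in I}h_\mu\xi_i^\mu$.

Changing a pattern $\mu\notin I$ changes $\mathcal F$ by at most $2b_N$, and changing one $y_i$ changes it by $O(1)$. Since $Kb_N^2=O(N\ln^{4P}N)$, the bounded differences inequality shows that $\mathbb P(|\mathcal F-\mathbb E\mathcal F|>\varepsilon N)$ decays faster than any power of $N$.

**The pressure of a retrieval state.** Take $I=\{1\}$ and $h_1=h$. After the gauge change $\sigma_i\to\xi^1_i\sigma_i$, we see that $\mathcal F/N\to\mathcal P(h)$ in probability for every $h$. Choose $h$ with $\mathcal P'(h)=m$.

By differentiability and the exponential Markov inequality, the corresponding Gibbs mass of $\{|m_1-m|>\varepsilon\}$ tends to zero in probability. For $\mu\ge2$, removing $\bar V_\mu$ shows that the expected Gibbs mass of $\{|m_\mu|>\varepsilon\}$ is at most $2e^{2b_N-N\varepsilon^2/2}$. The set defining $Z_N(m,\varepsilon)$ thus has mass tending to one. By (17), with probability tending to one,

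$$
\frac1N\ln Z_N(m,\varepsilon)=\frac JPm^P+\mathcal P(h)-hm+O(\varepsilon).
$$

By convexity of $\mathcal P$, this is the first formula in (1).

**The full pressure.** Given $m_0\in[0,1]$, apply the last formula with $h=Jm_0^n$ and $m=\mathcal P'(h)$. Young's inequality gives

$$
A(m)\ge\mathcal P(Jm_0^n)-\frac nPJm_0^P ,
$$

which is the required lower bound.

For the upper bound, insert in (17) the inequality

$$
\frac JPm_\mu^P\le\frac JP|m_\mu|^P=\max_{|u_\mu|\le1}\Big[h_\mu m_\mu-\frac nPJ|u_\mu|^P\Big],\qquad h_\mu=Ju_\mu|u_\mu|^{n-1}.
$$

Restrict the $u_\mu$ to a finite grid, at a total cost of at most $\varepsilon N$. There are polynomially many choices of $I$ and $u$, so concentration holds for all of them at once.

Guerra's bound with i.i.d. fields [14, Section 14.4] states that the upper limit of the $P$-spin pressure is at most the functional in (F1), at any $\zeta$, with $\Phi_\zeta(0,h)$ replaced by $\mathbb E\,\Phi_\zeta(0,y_1)$. The maximum principle used in Proposition 7, applied to $\Phi_{yyy}$ with terminal value $-2TS$, gives the known inequality $\Phi_{yyy}\le0$ for $y\ge0$. Hence the even function $\Phi_\zeta(0,y)$ is concave in $y^2$.

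Put $\bar u=(\sum_{\mu\in I}|u_\mu|^{2n})^{1/(2n)}$. Jensen's inequality gives $\mathbb E\,\Phi_\zeta(0,y_1)\le\Phi_\zeta(0,J\bar u^n)$. Also $\sum_{\mu\in I}|u_\mu|^P\ge\bar u^P$, because $P\le2n$. Therefore

$$
\frac1N\ln Z_N\le\sup_{\bar u\ge0}\Big[\mathcal P(J\bar u^n)-\frac nPJ\bar u^P\Big]+C_0\varepsilon+o(1),
$$

outside an event whose probability decays faster than any power of $N$. Since $\mathcal P'<1$, the supremum may be restricted to $\bar u\le1$. Finally $0\le\ln Z_N\le C_0N^P$, so both bounds pass to the expectation. This proves the second formula in (1). ∎
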